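# Robust Markov Persuasion via Return Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Markov persuasion process, in which a sender recommends actions to short-lived receivers and these actions drive the state. Iyer, Xu and Zu showed that a history-independent signaling mechanism can be made persuasive for every prior within $\epsilon$ of its own invariant distribution, at a cost linear in $\epsilon$. We give a short proof of their theorem, with a smaller constant. For each recommended action, we add to the optimal state-action frequencies a small multiple of one *cycle*: play the action once, then play receiver-optimal actions until the state comes back. Cycles preserve stationarity, and robustness reduces to a single linear inequality. The proof needs no splitting lemma, no auxiliary linear program, and no continuity estimate for Bayes' rule.

## 1 Introduction

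A platform that advises its users also changes the system they act in. When a ride-hailing service sends a driver to some neighborhood, it alters the conditions that later drivers will meet, and hence what they should expect. Moreover, drivers who have seen different parts of the past will expect somewhat different things. The platform would like a simple rule whose advice all of them are willing to follow.

Iyer et al. [2023] model this problem as a Markov persuasion process with endogenous beliefs. Their main theorem gives a history-independent mechanism that is persuasive for all priors near its invariant distribution, and that earns nearly the best payoff attainable against receivers who see no history. The difficulty is that strengthening the receivers' incentives changes the mechanism, which in turn moves the invariant distribution.

Their proof works with posterior beliefs. It establishes a Markovian splitting lemma, tilts the optimal posteriors, and adds signals that reveal the state. The weights of these signals come from an auxiliary linear program, which must be shown to have a small nonnegative solution. Finally, a Lipschitz estimate for Bayes' rule determines the size of the tilt.

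In this paper, we work with state-action frequencies instead. We make three contributions.

1. **A short proof.** A path that ends where it began enters each state as often as it leaves it. Its expected visit counts are therefore nonnegative and satisfy the balance equations, with nothing to solve. Adding such counts to the optimal frequencies gives the robust mechanism in one formula.

2. **A sharper guarantee.** The cost of robustness is at most the weight of the cycles times their expected length. This gives a bound in terms of a hitting time, which improves the original loss by a factor of at least $\sqrt{2n}$ when there are $n$ states.

3. **The meaning of regularity.** The theorem assumes that each action is optimal on a ball of beliefs. As in the original proof, we use whole balls. We show separately that the original bound is false if the balls may be clipped by the boundary of the simplex, and we give a valid bound for that case.

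## 2 Literature Survey

Our argument draws on two lines of work on Bayesian persuasion [Kamenica and Gentzkow, 2011], and on a classical fact about Markov chains.

**Markov persuasion.** Gan et al. [2022] and Wu et al. [2022] study persuasion in Markov decision processes where the receivers' priors are exogenous. The model with endogenous priors, and the theorem we reprove, are due to Iyer et al. [2023]. We know of no proof other than theirs. Describing a policy by its state-action frequencies, and mixing in a strictly feasible point to gain slack, are standard for constrained Markov decision processes [Altman, 1999]. Iyer et al. use such frequencies in their benchmark linear programs, and Bacchiocchi et al. [2024] use them for learning.

**Robust persuasion.** For a static problem, Zu et al. [2021] obtain a linear cost of robustness by tilting posteriors toward interior beliefs and compensating with full revelation. Li and Lin [2025, 2026] develop this method further. We take both ingredients, the interior beliefs and the compensation by receiver-optimal actions, from Zu et al. and Iyer et al.

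Wu et al. [2022, Lemma 6.5] and Chen and Lin [2023] give shorter arguments for an exogenous prior, by mixing the optimal mechanism with full revelation. These arguments need every action to be strictly optimal at some state. That is not assumed here, and an action that full revelation never recommends gains no slack from it. Our cycles supply something to mix with that serves every action and also respects the dynamics.

**Return cycles.** Counting visits until a return is the classical way to construct an invariant measure [Levin and Peres, 2017, Chapter 1; Aldous and Fill, 2002, Chapter 2]. Our Lemma 1 is that argument with a modified first step. What we add is its use for robust persuasion.

## 3 Model

We recall the part of the model of Iyer et al. [2023] that the theorem needs. There is a finite state space $\Omega$, with $n=|\Omega|\ge2$, and a finite action set $A$. At time $t$ the sender sees the state $\bar\omega_t$ and recommends an action to a new receiver, who does not see it. Action $a$ at state $\omega$ pays the receiver $u(\omega,a)\in\mathbb R$ and the sender $v(\omega,a)\in[0,1]$. The next state is then drawn from $p(\cdot\mid\omega,a)$. We write $\partial u(\omega,a,a')=u(\omega,a)-u(\omega,a')$.

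**Assumption 1 (Unichain).** *Every stationary Markovian policy makes the states an irreducible and aperiodic Markov chain.*

### 3.1 Signaling Mechanisms and Invariant Distributions

A *signaling mechanism* $\sigma$ draws its recommendation as a function of the current state and a fixed finite number of past state-action pairs. The history-independent mechanisms $\sigma(a\mid\omega)$ form the set $\Sigma_0$. We let $\pi=\mathsf{Inv}(\sigma)$ be the stationary law of the state-action pair $(\bar\omega_t,\bar a_t)$ when recommendations are followed, taking the sender's preferred one if there are several. Its state marginal is $\pi(\omega)=\sum_a\pi(\omega,a)$.

Call a function $z:\Omega\times A\to[0,\infty)$ *balanced* if
$$
\sum_{\omega,a}z(\omega,a)\,p(\omega'\mid\omega,a)=\sum_a z(\omega',a)\qquad\text{for all }\omega'\in\Omega. \tag{1}
$$
Every $\mathsf{Inv}(\sigma)$ is balanced, because $\bar\omega_t$ and $\bar\omega_{t+1}$ have the same law. Conversely, given a balanced probability distribution $\pi$, define $\sigma\in\Sigma_0$ by
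$$
\sigma(a\mid\omega)=\pi(\omega,a)/\pi(\omega), \tag{2}
$$
recommending a receiver-optimal action if $\pi(\omega)=0$. Then (1) says that $\pi$ is invariant under $\sigma$, so $\pi=\mathsf{Inv}(\sigma)$ by Assumption 1.

### 3.2 Sender's Persuasion Problem

The sender's *payoff* is the long-run average $\sum_{\omega,a}\pi(\omega,a)v(\omega,a)$. In the *no-history information model* $\Phi_{\mathsf{no}}$, each receiver's prior is the stationary law of the process. Thus $\sigma$ is persuasive exactly when
$$
\sum_\omega\pi(\omega,a)\,\partial u(\omega,a,a')\ge0\qquad\text{for all }a,a'\in A. \tag{3}
$$
Let $\mathsf{OPT}(\Phi_{\mathsf{no}})$ be the largest payoff of a persuasive mechanism. It is attained, since (1) and (3) define a nonempty compact set of distributions.

Fix any optimal mechanism, and let $\pi^*$ be its invariant distribution. Let $A_+$ be the set of actions it recommends with positive probability, and let $w_{\min}$ be the least of these probabilities. Note that $|A_+|\le1/w_{\min}$.

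## 4 Approximately Optimal Persuasion via Cycles

We first state the guarantee and describe the construction. We then explain why the regularity assumption has to be read as we read it.

### 4.1 The Robust Mechanism

A mechanism $\sigma\in\Sigma_0$ with $\pi=\mathsf{Inv}(\sigma)$ is *$\epsilon$-robustly persuasive*, written $\sigma\in\mathsf{RP}(\epsilon)$, if
$$
\sum_\omega\mu(\omega)\,\sigma(a\mid\omega)\,\partial u(\omega,a,a')\ge0 \tag{4}
$$
for all $a,a'\in A$ and all $\mu\in\Delta(\Omega)$ with $\sum_\omega|\mu(\omega)-\pi(\omega)|\le\epsilon$. If $\epsilon>0$, ergodicity implies that such a mechanism persuades any receiver who sees the history with a long enough lag.

Let $\mathcal P_a\subseteq\Delta(\Omega)$ be the set of beliefs at which $a$ is optimal for the receiver.

**Assumption 2 (Regularity).** *For some $D>0$, each $\mathcal P_a$ contains an $\ell_1$-ball of radius $D$ about a belief $\eta_a$. That is, $\eta_a+d\in\mathcal P_a$ whenever $\sum_\omega d(\omega)=0$ and $\|d\|_1\le D$.*

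For each state $\omega$, fix a receiver-optimal action $a_\omega$, and put $P_f(\omega,\omega')=p(\omega'\mid\omega,a_\omega)$. Let $\nu_f$ be the invariant distribution of $P_f$, let $\tau=\max_\omega1/\nu_f(\omega)$, and let $s_f$ be the smallest positive singular value of $I-P_f$. Finally, let $H$ be the largest expected time that the chain $P_f$ takes to get from one state to another. It is finite by Assumption 1.

We can now state the result. Its second assertion is the main theorem of Iyer et al. [2023, Section 5.2].

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $\epsilon\ge0$. If*
$$
L:=\frac{\epsilon\,|A_+|\,(1+H)}{D}\le1,
$$
*then some $\widehat\sigma\in\mathsf{RP}(\epsilon)$ has payoff at least $(1-L)\,\mathsf{OPT}(\Phi_{\mathsf{no}})$.*

*In particular, if $\epsilon<\frac{s_fw_{\min}D}{2(s_f+2(1+\tau)\sqrt n)}$, then some $\widehat\sigma\in\mathsf{RP}(\epsilon)$ has payoff at least*
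$$
\left(1-\frac{2\epsilon}{w_{\min}D}\left(1+\frac{2(1+\tau)\sqrt n}{s_f}\right)\right)\mathsf{OPT}(\Phi_{\mathsf{no}}). \tag{5}
$$

To make the recommendation $a$ robust, we would like to play it a little more often, at states drawn from $\eta_a$. Doing only this would violate (1). We therefore follow each extra play by receiver-optimal actions until the state returns. These further plays cannot hurt any incentive, and they restore balance.

**Lemma 1.** *For each $a\in A$ there is a balanced $c_a$ with $\|c_a\|_1\le1+H$, of the form*
$$
c_a(\omega,b)=\eta_a(\omega)\,\mathbf I\{b=a\}+y_a(\omega)\,\mathbf I\{b=a_\omega\},\qquad y_a\ge0 .
$$

The robust mechanism is obtained by applying (2) to
$$
\widehat\pi=(1-\lambda)\,\pi^*+\frac\epsilon D\sum_{a\in A_+}c_a,
\qquad\text{where }\lambda=\frac\epsilon D\sum_{a\in A_+}\|c_a\|_1 . \tag{6}
$$
The quantities $\tau$ and $s_f$ play no part in this construction. They enter only through the estimate $H\le\sqrt2\,\tau/s_f$, which converts the first assertion into the second. Since $H\ge1$, the same estimate shows that the relative loss in (5) is at least $\sqrt{2n}\,L$. The complete proof is in Appendix A.1.

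### 4.2 Whole and Clipped Balls

The proof of Iyer et al. uses whole balls, at the step where convexity places a ball of radius $\delta D$ around a posterior that has been tilted by $\delta$ toward $\eta_a$. Their notation, however, could also be read as asking only that
$$
\{\mu\in\Delta(\Omega):\|\mu-\eta_a\|_1\le D\}\subseteq\mathcal P_a\qquad\text{for all }a\in A, \tag{7}
$$
with $\eta_a$ possibly on the boundary of the simplex. The next result shows that no proof can give (5) under that reading. It is not used in the proof of Theorem 1.

**Proposition 1.** *If (7) holds with $0<D\le2$, then Assumption 2, and hence Theorem 1, holds with $D/n$ in place of $D$. On the other hand, there is an instance satisfying Assumption 1 and (7) in which the second assertion of Theorem 1 fails for $D$ itself.*

The proof is in Appendix A.2.

## 5 Conclusion

A sender can gain robustness in a Markov persuasion process by spending a small fraction of time on return cycles. The first step of each cycle creates slack in the incentive constraints, and the remaining steps undo its effect on the state. The sender's relative loss is at most the fraction of time so spent.

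## A Proofs from Section 4

### A.1 Proofs from Section 4.1

*Proof of Lemma 1.* Draw $\bar\omega_0$ from $\eta_a$. Play $\bar a_0=a$, and play $\bar a_t=a_{\bar\omega_t}$ for $t\ge1$. Let $T$ be the first $t\ge1$ with $\bar\omega_t=\bar\omega_0$, and define
$$
c_a(\omega,b)=\mathbf E\sum_{t=0}^{T-1}\mathbf I\{\bar\omega_t=\omega,\ \bar a_t=b\}.
$$
Separating the term $t=0$ gives the stated form. From time $1$ onward the state follows $P_f$, so $\|c_a\|_1=\mathbf ET\le1+H$.

The event $\{t<T\}$ is determined by time $t$. Hence the left and right sides of (1) for $c_a$ are the expected numbers of visits to $\omega'$ at times $1,\dots,T$ and at times $0,\dots,T-1$, respectively. They agree because $\bar\omega_T=\bar\omega_0$. ∎

*Proof of Theorem 1.*

**Construction and payoff.** Define $\widehat\pi$ by (6). Lemma 1 gives $\lambda\le L\le1$, so $\widehat\pi$ is a balanced probability distribution. Let $\widehat\sigma$ be its mechanism (2). Since $v\ge0$ and $\widehat\pi\ge(1-L)\pi^*$, the payoff is at least $(1-L)\,\mathsf{OPT}(\Phi_{\mathsf{no}})$.

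**Robustness.** An action $a\notin A_+$ is recommended only at states where it is receiver-optimal, so it satisfies (4) under every prior.

Now fix $a\in A_+$ and $a'\in A$. Put $g=\partial u(\cdot,a,a')$ and $R=\max g-\min g$. Starting from $\eta_a$, move mass $D/2$ from a maximizer of $g$ to a minimizer. The result lies in $\mathcal P_a$, so $\eta_a\cdot g\ge DR/2$. Therefore
$$
\sum_\omega\widehat\pi(\omega,a)\,g(\omega)\ \ge\ \frac\epsilon D\,\eta_a\cdot g\ \ge\ \frac{\epsilon R}2 .
$$
In the first inequality we dropped two nonnegative contributions to (6): that of $\pi^*$, by (3), and that of the terms $y_b(\omega)\mathbf I\{a=a_\omega\}$, because $g(\omega)\ge0$ when $a=a_\omega$.

Since $\eta_{a'}\cdot g\le0\le\eta_a\cdot g$, the interval $[\min g,\max g]$ contains $0$. It thus contains every value $\widehat\sigma(a\mid\omega)g(\omega)$. A prior $\mu$ as in (4) arises from the state marginal of $\widehat\pi$ by moving mass at most $\epsilon/2$, so
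$$
\sum_\omega\mu(\omega)\,\widehat\sigma(a\mid\omega)\,g(\omega)\ \ge\ \sum_\omega\widehat\pi(\omega,a)\,g(\omega)-\frac{\epsilon R}2\ \ge\ 0 .
$$
Hence $\widehat\sigma\in\mathsf{RP}(\epsilon)$.

**The second assertion.** By $|A_+|\le1/w_{\min}$ and Lemma 2 below,
$$
L\le\frac{\epsilon}{w_{\min}D}\left(1+\frac{\sqrt2\,\tau}{s_f}\right)\le\frac{2\epsilon}{w_{\min}D}\left(1+\frac{2(1+\tau)\sqrt n}{s_f}\right).
$$
The condition on $\epsilon$ says exactly that the last expression is less than $1$. The first assertion therefore applies and gives (5). ∎

It remains to prove the estimate used in the last step.

**Lemma 2.** $H\le\sqrt2\,\tau/s_f$.

*Proof.* Fix a target state $\omega'$. Let $h(\omega)$ be the expected time to reach it from $\omega$ under $P_f$, with $h(\omega')=0$, and put $r=(I-P_f)h$. Conditioning on the first step gives $r(\omega)=1$ for $\omega\ne\omega'$. Since $\nu_f\cdot r=0$, the remaining entry is $r(\omega')=1-1/\nu_f(\omega')$. As $n\le\tau$, we get
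$$
\|r\|_2^2\le(\tau-1)+(\tau-1)^2\le\tau^2 .
$$
By irreducibility, the kernel of $I-P_f$ consists of the constant vectors. The component $\tilde h$ of $h$ orthogonal to them therefore satisfies $s_f\|\tilde h\|_2\le\|r\|_2$. Hence
$$
h(\omega)=\tilde h(\omega)-\tilde h(\omega')\le\sqrt2\,\|\tilde h\|_2\le\sqrt2\,\tau/s_f .\qquad∎
$$

### A.2 Proofs from Section 4.2

*Proof of Proposition 1.* Under (7), the set $\mathcal P_a$ contains $(1-\frac D2)\eta_a+\frac D2\Delta(\Omega)$. The simplex contains a whole ball of radius $2/n$ about the uniform belief, so $\mathcal P_a$ contains a whole ball of radius $D/n$. This proves the first claim.

**The instance.** Let $m=10^6$ and $\Omega=A=\{0,\dots,m\}$, so that $n=m+1$. Let every transition probability be $1/n$. Then the invariant state distribution is always uniform, $\tau=n$, and $s_f=1$. Set $v(\omega,a)=\mathbf I\{a=0\}$ and
$$
u(\omega,0)=0,\qquad u(0,j)=-\frac1m,\qquad u(i,j)=1-m\,\mathbf I\{i=j\}\qquad(i,j\ge1).
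$$
Under a belief $\mu$, action $j\ge1$ has expected utility $U_j=1-\frac nm\mu(0)-m\mu(j)$. At the uniform belief this equals $\frac1n-\frac1m<0$. Always recommending $0$ is thus persuasive, and $\mathsf{OPT}(\Phi_{\mathsf{no}})=w_{\min}=1$.

**Condition (7) holds with $D=1/m$.** Let $\eta_0$ be the point mass at $0$. A belief within $D$ of it has $\mu(0)\ge1-\frac1{2m}\ge\frac mn$, so every $U_j\le0$.

For $j\ge1$, let $\eta_j$ be uniform on $\Omega\setminus\{0,j\}$. A belief within $D$ of it has $\mu(0)+\mu(j)\le\frac1{2m}$, so $U_j\ge\frac12$. It also has $\mu(i)\ge\frac1{m-1}-\frac1{2m}\ge\mu(j)$ for $i\notin\{0,j\}$, so $U_j\ge U_i$.

**The bound fails.** Take $\epsilon=16/m^3$. Then (5) equals
$$
1-\frac{32}{m^2}\left(1+2(m+2)\sqrt{m+1}\right)>0.9,
$$
and in particular $\epsilon$ is in the permitted range.

Let $\sigma\in\mathsf{RP}(\epsilon)$, and write $x_i=\sigma(0\mid i)$ and $X=\sum_{i\ge1}x_i$. For $j\ge1$, apply (4) with $(a,a')=(0,j)$ to the uniform prior with mass $\epsilon/2$ moved from $j$ to $0$. This gives
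$$
\left(\frac1n+\frac\epsilon2\right)\frac{x_0}m+\frac{mx_j-X}{n}-\frac\epsilon2(m-1)x_j\ge0 .
$$
Summing over $j$ cancels the middle terms and leaves $\frac\epsilon2(m-1)X\le\frac1n+\frac\epsilon2\le\frac2n$. The payoff of $\sigma$ is therefore
$$
\frac{x_0+X}n\le\frac1n+\frac{m^3}{4n^2(m-1)}\le\frac1n+\frac14<0.3 .\qquad∎
$$
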